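# Trading Regimes for State Dimension in Switching Markov State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of regimes of a Switching Markov State-Space Model (SMSSM) is usually selected with the dimension of the continuous state held fixed. We study what $T$ observations can establish when this dimension is unknown. The true model is stationary, with scalar output, constant input, contracting dynamics, nondegenerate noises and positive transition probabilities.

Suppose that its state matrices commute, as they do for a scalar state, and that $\log\kappa$ exceeds the mutual information rate $\mathcal I$ between regimes and outputs. Whatever the true number of regimes, a model with $\kappa$ regimes and dimension $O(\log^6T)$ then matches the law of the sample within $1/T$ in total variation. When only the intercepts switch, the threshold is sharp: if $\log\kappa<\mathcal I$, a single test rejects all $\kappa$-regime models of dimension $o(\sqrt{T/\log T})$.

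For Gaussian hidden Markov models with distinct emissions, removing even one regime requires dimension at least of order $\log T$. Above the threshold, this order is attained for i.i.d. mixtures with rational weights. Finally, under a bounded i.i.d. input of known law with infinite support, the number of distinct instantaneous gains can be certified without any bound on the dimension.

*Keywords:* Switching Markov state-space model, Order selection, Identifiability, Mutual information, Model reduction

## 1. Introduction

An SMSSM describes a time series through two hidden variables: a continuous state $X_t$ with linear Gaussian dynamics, and a finite Markov chain $S_t$ that selects the regime in force [2, 3]. The paper [1] studies the identifiability of these models by viewing the law of a sample as a Gaussian mixture indexed by regime paths. It then selects the number of regimes by penalized likelihood, and suggests that the regimes selected for a battery have a physical meaning.

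The continuous state in [1] is scalar. In applications its dimension is rarely known. A number of regimes supports a physical interpretation only if a larger continuous state could not have explained the same data with fewer regimes. This raises four questions.

1. **Regime reduction:** Given a model with $k$ regimes, when can a model with $\kappa<k$ regimes and moderate dimension imitate it over $T$ observations?
2. **Refutable orders:** Which values of $\kappa$ can the data exclude even when the dimension is large?
3. **Minimal dimension:** How much dimension does it take to remove a regime?
4. **Effect of an input:** Can a known input prevent the imitation?

Call a model *regular* if it is stationary and contracting, with nondegenerate noises and positive transition probabilities. All our results concern a regular true model with scalar output, and the first three assume a constant input.

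Theorem 1 shows that $\kappa$ regimes and dimension $O(\log^6T)$ suffice when the state matrices commute and $\log\kappa>\mathcal I$. Without commutation, they suffice when $\log\kappa$ exceeds the entropy rate of the regime chain. For example, each of the following is indistinguishable from a two-regime model of this dimension:

- a regular model with at most 40 regimes, each of which persists with probability at least $0.9$, however well separated they are;
- a regular Gaussian hidden Markov model with any number of regimes and common variance $\sigma^2$, whose switching mean has variance below $3\sigma^2$.

The imitating model depends on $T$. It is itself regular, and its regimes are independent coin tosses.

Theorem 2 gives the converse when only the intercepts switch. The refutable orders are then those below $e^{\mathcal I}$, apart from the boundary case, for every dimension bound between a multiple of $\log^6T$ and $o(\sqrt{T/\log T})$. Theorem 3 gives a lower bound of order $\log T$ on the dimension for hidden Markov models with distinct emissions. Theorem 4 shows that regimes with different instantaneous responses to a suitable random input cannot be removed in any dimension.

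Earlier identifiability results [1, 4] concern exact equality of laws, and order estimation for hidden Markov models [5, 6] works along a given scale of models. A trade-off between modes and dimension was noted for deterministic switching in [7]; see also [8]. In factor models, regimes can be absorbed into additional factors [9]. The mode reduction method of [10] merges nearly identical regimes at fixed dimension. To our knowledge, neither the information threshold nor the polylogarithmic cost of removing distinct regimes was known.

We treat order selection as one-sided inference, in the spirit of [11]. The construction uses the soft-covering argument of Wyner and Han–Verdú [12, 13], and is related to finitary coding [14]. Storing a general code of that kind in a linear state takes dimension exponential in its window, hence at least a power of $T$. Most of our work goes into avoiding this cost.

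Section 2 sets out the model. Sections 3 to 6 treat the four questions in turn, each ending with the theorem it establishes. Section 7 discusses the results and their limits.

## 2. Switching Markov State-Space Models

With a constant input, an SMSSM is defined by

$$X_t=A(S_t)X_{t-1}+B(S_t)+\Sigma(S_t)^{1/2}\omega_t,\tag{1}$$

$$Y_t=C(S_t)X_t+D(S_t)+\sigma(S_t)\varepsilon_t.\tag{2}$$

Here $X_t\in\mathbb R^d$ and $Y_t\in\mathbb R$. The $\omega_t$ and $\varepsilon_t$ are independent standard Gaussian variables, independent of the regime chain and of $X_0$.

Let $\mathcal M(\kappa,d)$ be the set of output laws of models with at most $\kappa$ regimes and dimension at most $d$. Their parameters and the law of $(S_0,X_0)$ are unrestricted.

The true model has $k$ regimes, dimension $d_0$, transition matrix $P$ and output law $\mathbb P$. It is **regular**: it is stationary, and for all $i,j,s$,

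$$P(i,j)>0,\qquad \|A(s)\|<1,\qquad \Sigma(s)\succ0,\qquad \sigma(s)>0.$$

Given the two-sided regime path $S$, the variables $X_t$ and $Y_t$ are Gaussian with uniformly bounded means and variances. The chain $(S_t,X_t)$ has a positive continuous transition density and satisfies a geometric drift condition for $1+|x|$. It is therefore irreducible, aperiodic and geometrically ergodic.

We write $H$ for entropy, $h$ for differential entropy and $I$ for mutual information, in nats. Let $\mathcal H$ be the entropy rate of $S$ and $\bar h$ the differential entropy rate of $Y$. Define

$$\mathcal I=\liminf_{T\to\infty}\frac1T I(S;Y_{1:T}),\qquad \mathcal I_-=\bar h-\tfrac12\log(2\pi e\tau_*^2),$$

where

$$\tau_*^2=\inf_{r,\,a_1,\dots,a_r}\ \operatorname*{ess\,sup}\ \operatorname{Var}\Big(Y_t-\sum_{i=1}^r a_iY_{t-i}\ \Big|\ S\Big).$$

We say that *only the intercepts switch* if $A,C,\Sigma,\sigma$ do not depend on the regime. In that case $Y$ is a function of $S$ plus an independent stationary Gaussian process, whose one-step prediction variance is $\tau_*^2$. Hence

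$$\mathcal I_-=\mathcal I\quad\text{when only the intercepts switch.}\tag{3}$$

Given a sequence $d_T$, the order $\kappa$ is **refutable** if there are tests based on $Y_{1:T}$, possibly randomized, such that

$$\sup_{\mathbb Q\in\mathcal M(\kappa,d_T)}\mathbb Q(\text{reject})\to0,\qquad \mathbb P(\text{reject})\to1.$$

A subscript $T$ on a law denotes its restriction to $Y_{1:T}$, and $[k]=\{1,\dots,k\}$. The positive constants $K$ and $c$ depend only on the true model and on $\kappa$, and may change from line to line.

## 3. Reduction of the number of regimes

Let $R_t$ be i.i.d. and uniform on $[\kappa]$. These are the regimes of the imitating model. Its continuous state will compute a substitute for $S$ from a window of $R$.

### 3.1. Realization of a finite-window rule

Say that $f:[\kappa]^m\to\mathbb R$ has *size* at most $w$ if

$$f(r_1,\dots,r_m)=F_m(r_m)\cdots F_1(r_1),$$

where $F_i(r)$ is a $w_i\times w_{i-1}$ matrix, $w_0=w_m=1$ and $\sum_{i\ge1} w_i\le w$.

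As in the theory of weighted automata [15], a machine that reads its symbols once, with $w_i$ memory states after step $i$, gives such a representation: encode the memory states by unit vectors. The machine may also carry a $d_0\times d_0$ matrix register, which it multiplies by matrices determined by its memory and the current symbol. If the output is linear in the register, this multiplies the size by $d_0^2$.

Let $\eta_t$ be i.i.d. standard Gaussian vectors independent of $R$, and put $\zeta_t=(1,\eta_t,\dots,\eta_{t-n+1})$. Consider

$$\tilde Y_t=\sum_j f_j(R_{t-m+1:t})\,\zeta_{t-m,\,i_j},\tag{4}$$

where $i_j$ selects a coordinate of $\zeta$.

This is the output of a stationary SMSSM with regimes $R$ and dimension at most $\dim\zeta+\sum_j\operatorname{size}(f_j)$. Indeed, let the state consist of the shift register $\zeta_t$ and the vectors

$$x_t^{j,i}=F_{j,i}(R_t)\,x_{t-1}^{j,i-1}\quad(1\le i\le m),\qquad x_t^{j,0}=\zeta_{t,i_j}.$$

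Then $\tilde Y_t=\sum_jx_t^{j,m}$. Since $R$ and $\eta$ are independent and stationary, shifting either of them by a fixed lag in (4) leaves the output law unchanged.

In both constructions below, $\tilde Y_{1:T}$ has a nonsingular Gaussian law given $R$. Adding small positive definite noises therefore changes its law arbitrarily little in total variation. The state matrices are strictly lower triangular, so a diagonal change of basis makes their norms less than one. The imitating model can thus be made regular.

### 3.2. Case of independent regimes with rational weights

Suppose that $C\equiv0$, that the true regimes are i.i.d. with rational probabilities, and that $\log\kappa>\mathcal I$. A true regime can be written as $\varphi(Z)$, with $Z$ uniform on $\mathbb Z_M$ for some $M$. Let $p_z$ be the density of an observation given $Z=z$, and let $p$ be the average of the $p_z$.

Draw table entries $g_j(x)$, for $0\le j<m$ and $x\in[\kappa]$, independently and uniformly in $\mathbb Z_M$. Put

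$$Z_t=\sum_{j=0}^{m-1}g_j(R_{t-j}),\qquad \tilde Y_t=D(\varphi(Z_t))+\sigma(\varphi(Z_t))\varepsilon_t .$$

For fixed $g$, both coefficients have size at most $Mm$. We take $m$ to be a large multiple of an integer $n$, so that the dimension is $O(n)$.

Let $\Delta$ be the expected total variation distance between the uniform law and the law of $Z_n$ given $(g,R_{\le0},\tilde Y_{1:n-1})$. Conditioning also on $\tilde Y_{\le0}$ would not change this law. Comparing the successive conditional laws of the observations, and using stationarity and convexity, gives

$$\mathbb E_g\|\mathbb P_T-\mathbb Q_T\|_{\rm TV}\le T\Delta.\tag{5}$$

We bound $\Delta$ by a second-moment argument of leftover-hash type [16].

Call $R_{\le0}$ *good* if $\big(\sum_{j=n}^{m-1}g_j(R_{t-j})\big)_{1\le t\le n}$ is uniform on $\mathbb Z_M^n$ when $g$ is random. Otherwise this vector lies in a proper subgroup, so some nonzero $a\in\mathbb Z_M^n$ satisfies

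$$\sum_t a_t\mathbf 1\{R_{t-j}=x\}=0\pmod M\qquad(x\in[\kappa],\ n\le j<m).$$

Let $t_1$ be the first index with $a_{t_1}\ne0$. Given the later symbols, at most one value of $R_{t_1-j}$ satisfies the equations for $j$. Thus the past fails to be good with probability at most $M^n\kappa^{-(m-n)}\le e^{-n}$.

Fix a good past, and write $Z(u)$ for $Z_{1:n}$ when $R_{1:n}=u$. This vector is uniform and independent of $g_0,\dots,g_{n-1}$.

Suppose that $u$ and $u'$ first differ at time $i$. The last coordinate of $Z(u)-Z(u')$ contains $g_{n-i}(u_i)-g_{n-i}(u_i')$. Every other term of this difference involves only tables $g_j$ with $j<n-i$. Hence $(Z_n(u),Z_n(u'))$ is uniform on $\mathbb Z_M^2$ and independent of the earlier coordinates of both vectors.

Put $\Lambda(u,y)=\prod_{t<n}p_{Z_t(u)}(y_t)/p(y_t)$. For this past, twice the distance to be bounded is

$$\mathbb E_g\sum_z\int\Big|\kappa^{-n}\sum_u\Lambda(u,y)\big(\mathbf 1\{Z_n(u)=z\}-M^{-1}\big)\Big|\,d\mathbb P_{n-1}(y).$$

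Split $\Lambda$ at $\theta=e^{n\mathcal I'}$, where $\mathcal I<\mathcal I'<\log\kappa$.

- The part where $\Lambda>\theta$ contributes at most $Ke^{-cn}$ by Chernoff's bound. Indeed, under the true joint law, $\log(p_Z(Y)/p(Y))$ is bounded above and has mean $\mathcal I$.
- In the other part, the summands are orthogonal and have second moment at most $\theta$. It contributes at most $M(\theta\kappa^{-n})^{1/2}$.

Thus $\Delta\le Ke^{-cn}$. By (5), taking $n=\lceil K\log T\rceil$ gives a table $g$ with error at most $1/(2T)$, in dimension $O(\log T)$.

### 3.3. Case of Markov regimes and a continuous state

We now take any regular true model that satisfies one of the following conditions.

- **(a)** The matrices $A(s)$ commute and $\log\kappa>\mathcal I$.
- **(b)** $\log\kappa>\mathcal H$.

Tracking $j$ hashed symbols at once costs $M^j$ memory states. We therefore isolate the part of the regime path that carries long-range dependence and sample it directly. Only the rest is hashed.

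#### 3.3.1. Splitting a block of regimes

The *summary* of a path $s_{1:L}$ is the pair $(s_L,\ A(s_L)\cdots A(s_1))$. We construct integers $L,r,M$, a finite-valued random variable $W$, and a map $\Phi(v,w,z)\in[k]^L$ with the following properties. Here $Z$ is uniform on $\mathbb Z_M$ and independent of $W$.

1. $\Phi(v,W,Z)$ has the law of $S_{1:L}$ given $S_0=v$.
2. The summary of $\Phi(v,w,z)$ does not depend on $z$.
3. With positive probability, $W$ is such that the last regime does not depend on $v$.
4. We have
$$r>\frac{H(W)}{\log\kappa}+4,\qquad (L-r)\log\kappa>J+4,\tag{6}$$
where $J=I(Z;Y_{1:L},X_L\mid S_0,X_0,W)$. In this definition $(S_0,X_0)$ is stationary and independent of $(W,Z)$, and $S_{1:L}=\Phi(S_0,W,Z)$.

*Construction under (a).* By commutation, there are at most $k(L+1)^k$ summaries. Let $W'$ list, independently for each starting regime $v$, the summary of a path drawn from the chain. Then $H(W')=O(\log L)$.

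Consider a random table that gives, for each $v$ and each feasible summary, a path drawn from the corresponding conditional law. For every $\delta>0$, its law can be written as $(1-\delta)\mu+\delta\mu'$, where $\mu$ has rational probabilities. It suffices to take $\mu$ close enough to the law and with the same support. Let $M$ be a common denominator.

Independently of $W'$, let $W''$ be blank with probability $1-\delta$, and otherwise a draw from $\mu'$. Choose $\delta$ so small that $H(W'')\le1$, and put $W=(W',W'')$.

The map $\Phi$ uses the table $W''$ if it is not blank. Otherwise it uses a table of law $\mu$ indexed by $Z$. It returns the path with the summary prescribed by $W'$. Properties 1 and 2 follow, and property 3 follows from the positivity of $P$. We may take $r=O(\log L)$.

Data processing and the chain rule give

$$J\le I(S,X_0;Y_{1:L},X_L)=I(S;Y_{1:L})+I(X_0;Y_{1:L}\mid S)+I(S,X_0;X_L\mid Y_{1:L}).$$

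The second term is at most $I(X_0;X_1\mid S)$. The third is at most $h(X_L)-h(X_L\mid S_L,X_{L-1},Y_L)$. By regularity, both bounds are finite and independent of $L$. Hence (6) holds for large $L$ along a sequence that attains the lower limit $\mathcal I$.

*Construction under (b).* Take $M=1$, so that $J=0$. Let $W$ consist of $k$ paths, one from each starting regime, which move independently until they meet and together afterwards.

Meeting times have geometric tails. Given the first path, any other path is determined by the time at which it joins the first and by its symbols before that time. Therefore $H(W)\le L\mathcal H+O(1)$, and all four properties hold for large $L$.

#### 3.3.2. Simulation of a frame

Put $N=nL$. A *frame* is a word of $N$ symbols of $R$ if its first symbol equals $1$, and of $N+1$ symbols otherwise. The $nr$ symbols after the first are its *digits*. The next $n(L-r)-1$ symbols form its *message* $U$. The last symbol of a long frame is unused.

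Digits are turned into samples by the interval algorithm [17]. Partition $[0,1)$ into cells whose lengths are the required probabilities, and read base-$\kappa$ digits until the interval they define lies in one cell.

The number of undecided prefixes of any given length is at most the number of cells. The number of digits used therefore has a geometric tail. A cell of length $p$ contributes at most

$$\sum_{j\ge0}\min(p,2\kappa^{-j})\le p\big(\log_\kappa(1/p)+4\big)$$

to its mean. By (6), one draw of $W$ uses fewer than $r$ digits on average.

> **Algorithm 1.** Regimes in one frame
>
> *Input:* an entry regime $v$, a frame, and fixed tables $g_i:[\kappa]\to\mathbb Z_M^n$.
>
> 1. From the digits, draw a random map $W_0$ with $W_0(s)\sim P(s,\cdot)$, and then $n$ copies $W_1,\dots,W_n$ of $W$. If the digits run out, use fixed default values for the remaining draws.
> 2. Put $(Z_1,\dots,Z_n)=Z(U)=\sum_i g_i(U_i)$.
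> 3. If the frame is long, output the regime $W_0(v)$ and set $v\leftarrow W_0(v)$.
> 4. For $i=1,\dots,n$, output the block $\Phi(v,W_i,Z_i)$ and replace $v$ by its last regime.

Run (1)–(2) along these regimes. For each frame length, this defines a kernel $\tilde{\mathcal K}$ from the entry pair $(v,x)$ to the observations in the frame and the exit pair. Let $\mathcal K$ be the corresponding kernel of the true model. We claim that some choice of $g$ gives, for both lengths,

$$\mathbb E\,\|\tilde{\mathcal K}(v,x;\cdot)-\mathcal K(v,x;\cdot)\|_{\rm TV}\le Ke^{-cn},\tag{7}$$

where $(v,x)$ has the stationary law.

By Chernoff's bound, the digits run out with probability at most $Ke^{-cn}$. We may therefore treat the draws in Step 1 as exact. If $Z$ were uniform on $\mathbb Z_M^n$, the whole simulation would then be exact.

Condition on $(v,x,W_0,\dots,W_n)$. By property 2, this fixes the regimes at all block boundaries. Let $O$ consist of the observations and the continuous states at these boundaries. Write $p(o\mid z)$ for its density, and $p(o)$ for the average over $z$. Since the boundary states belong to $O$, the likelihood ratio factorizes over blocks:

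$$\Lambda(z,o)=\frac{p(o\mid z)}{p(o)}=\prod_{i=1}^n\lambda_i,\qquad\lambda_i\le M.$$

Under the exact law, $\lambda_i$ is a fixed function of the variables of block $i$: its entry and exit pairs, $W_i$, $Z_i$ and its observations. These variables form a stationary Markov chain, which inherits geometric ergodicity from $(S_t,X_t)$.

We have $\mathbb E\log\lambda_i=J$ and $\Pr(\lambda_i<e^{-t})\le e^{-t}$. Therefore $\mathbb E\log^+\lambda_i\le J+1$.

For a stationary, irreducible, aperiodic and geometrically ergodic chain, the average of a bounded function over $n$ steps deviates from its mean by a fixed amount with probability at most $2e^{-cn}$ [18, Theorem 2]. Applied to $\log^+\lambda_i$, this gives

$$\Pr(\Lambda>\theta)\le2e^{-cn},\qquad\theta=e^{n(J+2)}.$$

Now draw the entries of $g$ independently and uniformly. The vectors $Z(u)$, for $u$ in the message set $\mathcal U$, are uniform and pairwise independent. The simulated density is

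$$p(o)\,|\mathcal U|^{-1}\sum_u\Lambda(Z(u),o).$$

Split $\Lambda$ at $\theta$. The upper part contributes at most $2\Pr(\Lambda>\theta)$ to the expected $L^1$ distance from $p$. For every $o$, the average of the lower parts has variance at most $\theta/|\mathcal U|$. By (6), $|\mathcal U|\ge e^{n(J+4)}/\kappa$. Averaging over $g$ and summing over the two lengths proves (7).

#### 3.3.3. Synchronization of the frames

The imitating model must locate the frames from a finite window. A *parse* started at $t_0$ is the sequence

$$t_{i+1}=t_i+N+\mathbf 1\{R_{t_i}\ne1\}.$$

Two parses coincide after their first common point. We show that, with probability at least $1-e^{-n}$, this point comes within $KN^3n$ time steps of the later start.

Let $t_0$ be the later start, and let $t'_0\in[t_0,t_0+N]$ be the first point of the other parse at or after $t_0$. Until they meet, the parses read different symbols, so they may be treated as independent.

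The gap $t'_i-t_i$ is then a lazy symmetric random walk. The other gap, $t_{i+1}-t'_i$, is initially nonnegative and also changes by at most one at each step. The two gaps sum to at most $N+1$. Thus the parses have met by the time the first gap reaches $0$ or $N+1$.

From any starting point, this takes $O(N^2)$ steps on average. Applying Markov's inequality on $n$ successive stretches of $KN^2$ steps proves the claim.

#### 3.3.4. The reduced model

Put $m_0=\lceil KN^3n\rceil+4N=O(n^4)$, with $K$ as in the last bound. Start a parse at time $-m_0$ from a stationary entry pair, and apply Algorithm 1 to successive frames. This gives a regime path $\bar S$ and, through (1)–(2), processes $\bar X$ and $\bar Y$.

Given the frame lengths, all digits and messages are independent and uniform. Coupling frame by frame and using (7) shows that the law of $\bar Y_{1:T}$ is within $K(T+n^4)e^{-cn}$ of $\mathbb P_T$.

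Next, replace $\bar Y_t$ by

$$D(\bar S_t)+\sigma(\bar S_t)\varepsilon_t+\sum_{j=0}^{n-1}C(\bar S_t)A(\bar S_t)\cdots A(\bar S_{t-j+1})\big(B(\bar S_{t-j})+\Sigma(\bar S_{t-j})^{1/2}\omega_{t-j}\big).\tag{8}$$

The omitted term has expected absolute value at most $Ke^{-cn}$. Given everything except $\varepsilon$, it only shifts the mean of a Gaussian variable whose variance is bounded below. The truncation therefore costs at most $KTe^{-cn}$ in total variation.

Finally, compute the regimes in (8) by a local rule. Start a parse at $t-m_0$. At its first point at or after $t-4N$, start Algorithm 1 from regime $1$, and continue through time $t$. This is a fixed function of $R_{t-m_0:t+N}$.

The local path agrees with $\bar S$ on $[t-n,t]$ provided that:

- the two parses have met by time $t-4N$;
- some $W_i$ in the first frame used has the effect described in property 3.

A union bound over $t$ and over the frames of the global parse bounds the total failure probability by $K(T+n^4)e^{-cn}$.

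Up to fixed shifts, the resulting process has the form (4), with $O(n)$ coefficients. Consider a coefficient of lag $j$. During the first $O(n^4)$ steps, the machine that computes it remembers only the position of the next frame start. This takes $O(n)$ states. During the remaining $O(n)$ steps, it remembers:

- the start and length of the current frame, with $O(n)$ possibilities;
- the index of the variable being drawn, with $O(n)$ possibilities;
- the undecided digit prefix, with $O(n)$ possibilities;
- the current boundary regime;
- for the at most two blocks containing $t-j$ and $t$, the entry regime, the value of $W_i$, the running sum for $Z_i$, and the position of that time in the block.

The last two items have boundedly many values. The extra step of a long frame counts as a block of length one.

By property 2, the matrix product over each intermediate block is known as soon as its $W_i$ is drawn. The machine accumulates these products in its matrix register. No other hashed symbol is needed.

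Each coefficient thus has size $O(n^4\cdot n+n\cdot n^3)=O(n^5)$, and the model has dimension $O(n^6)$. Taking $n=\lceil K\log T\rceil$ and regularizing as in Section 3.1 proves the following result.

**Theorem 1.** *Let the true model be regular. Suppose either that its matrices $A(s)$ commute and $\log\kappa>\mathcal I$, or that $\log\kappa>\mathcal H$. For every $T\ge2$, there is a regular SMSSM with $\kappa$ i.i.d. uniform regimes and dimension at most $K\log^6T$ whose output law $\mathbb Q$ satisfies*

$$\|\mathbb P_T-\mathbb Q_T\|_{\rm TV}\le1/T.$$

*If $C\equiv0$, the true regimes are i.i.d. with rational probabilities, and $\log\kappa>\mathcal I$, then dimension $K\log T$ suffices.*

The first example of the introduction follows from

$$\mathcal H\le-0.9\log0.9-0.1\log0.1+0.1\log39<\log2.$$

The second follows from $\mathcal I\le\frac12\log(1+\operatorname{Var}D(S_t)/\sigma^2)$. We next show that the threshold $\mathcal I$ cannot be lowered in general.

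## 4. Refutable orders

Assume that $\log\kappa<\mathcal I_-$ and $d_T^2\log T=o(T)$. We show that all the competing models together can explain only a set of samples whose volume is too small to carry $\mathbb P_T$.

Choose a residual $e_t(y)=y_t-\sum_{i=1}^ra_iy_{t-i}$ and numbers $\tau<\tau_1<\tau_2$ such that

$$\operatorname*{ess\,sup}\operatorname{Var}(e_t\mid S)<\tau^2\quad(t>r),\qquad \log\kappa+\tfrac12\log(2\pi e\tau_2^2)<\bar h.\tag{9}$$

We set $y_t=0$ for $t\le0$ in this residual.

The test first adds independent $N(0,\gamma)$ noise to the data. This does not decrease $\bar h$, so (9) still holds if $\gamma>0$ is small. In the rest of this section, all laws and entropies refer to the perturbed data.

Let $\bar F$ be the standard Gaussian tail function. Fix $b>\mathbb Ee_t^2$ for $t>r$, and a small $\beta>0$ to be chosen below. Given $S$, the residual has bounded mean and variance below $\tau^2$. We can therefore choose $\lambda$ so large that $\mathbb P(|e_t|>\lambda)<\beta\bar F(\lambda/\tau_1)$ for $t>r$. Define

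$$\mathcal A=\Big\{y:\ \max_t|y_t|\le T,\quad\sum_te_t^2\le bT,\quad\#\{t:|e_t|>\lambda\}\le\beta\bar F(\lambda/\tau_1)T\Big\}.$$

Gaussian tail bounds and the ergodic theorem give $\mathbb P_T(\mathcal A)\to1$.

### 4.1. Case of a single Gaussian law

Let $G$ be any nonsingular Gaussian law on $\mathbb R^T$. We construct a set $E_G$ such that, uniformly in $G$,

$$G(\mathcal A\setminus E_G)=O(1/T),\qquad\frac1T\log\operatorname{vol}(E_G)\le\tfrac12\log(2\pi e\tau_2^2)+\delta(\beta),\tag{10}$$

where $\delta(\beta)\to0$ as $\beta\to0$.

Let $\iota_t=y_t-\mathbb E_G(y_t\mid y_{1:t-1})$ be the innovations, with variances $v_t$. Call $t$ *bad* if $v_t>\tau_1^2$, and *good* otherwise. Given the past, $e_t$ is Gaussian with variance $v_t$. At a bad time, the conditional probability of $|e_t|>\lambda$ is therefore at least $2\bar F(\lambda/\tau_1)$.

If there are at least $\beta T$ bad times, Chebyshev's inequality for martingales gives $G(\mathcal A)=O(1/T)$. In this case take $E_G=\varnothing$.

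Otherwise, take

$$E_G=\Big\{y:\ \sum_{t\ \rm good}\iota_t^2\le\tau_2^2T,\quad\sum_{t\ \rm bad}e_t^2\le bT\Big\}.$$

The innovations are independent, so Chebyshev's inequality gives the first part of (10).

The map that replaces $y_t$ by $\iota_t$ at good times and by $e_t$ at bad times is affine and triangular, with unit diagonal. Hence $E_G$ has the volume of a product of two balls. A ball of radius $\sqrt{aT}$ in $\mathbb R^j$ has volume at most $(2\pi eaT/j)^{j/2}$. This gives the second part of (10), with $\delta$ depending only on $\beta$, $b$ and $\tau_2$.

Fix $\beta$ so that the second inequality in (9) remains strict after adding $\delta(\beta)$ to its left side.

### 4.2. Case of all models with $\kappa$ regimes

Fix a path $s_{1:T}\in[\kappa]^T$. Given this path and $X_0=x_0$, a competing model produces a Gaussian law $N(\mu,V)$ with $V\succeq\gamma\,\mathrm{Id}$. If some $|\mu_t|>T^2$ or some $V_{tt}>T^4$, this law gives probability $O(1/T)$ to $\{|y_t|\le T\}$, and hence to $\mathcal A$.

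We cover the remaining laws by a finite family. The entries of $\mu$ and $V$ are polynomials of degree $O(T)$ in $p=O(d_T^2)$ variables, namely the parameters and $x_0$. Subtract from each entry every multiple of $T^{-2}$ in $[-T^4,T^4]$. This gives $T^{O(1)}$ polynomials.

A family of $m\ge p$ polynomials of degree at most $q$ in $p$ real variables has at most $(K_0qm/p)^p$ sign patterns, where $K_0$ is an absolute constant [19]. Here there are $\exp O(d_T^2\log T)=e^{o(T)}$ patterns.

Two of the remaining laws with the same pattern have all their entries within $T^{-2}$. Since their covariances are at least $\gamma\,\mathrm{Id}$, they are within $O(1/T)$ in total variation. Choose one representative for each pattern that they realize, and do this for every path. The resulting family $\mathcal G$ has at most $\kappa^Te^{o(T)}$ members.

Let $E=\bigcup_{G\in\mathcal G}E_G$, and reject when $Y_{1:T}\in\mathcal A\setminus E$. By (10), every conditional law above gives this event probability $O(1/T)$. The same therefore holds for every competing model.

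By (9) and (10), $\operatorname{vol}(E)\le e^{T(\bar h-2c)}$ for some $c>0$ and all large $T$. For a stationary ergodic process with finite variance and finite differential entropy rate, the densities $p_T$ satisfy $-T^{-1}\log p_T(Y_{1:T})\to\bar h$ almost surely [20]. Consequently,

$$\mathbb P_T(E)\le\mathbb P\big(p_T(Y_{1:T})>e^{-T(\bar h-c)}\big)+e^{-cT}\to0.$$

We have proved the following.

**Theorem 2.** *Let the true model be regular. If $\log\kappa<\mathcal I_-$ and $d_T^2\log T=o(T)$, then the order $\kappa$ is refutable.*

Combining this with (3) and Theorem 1 gives the sharp threshold.

**Corollary 1.** *Let the true model be regular, and suppose that only its intercepts switch. Let $d_T/\log^6T\to\infty$ and $d_T^2\log T=o(T)$.*

1. *Every order $\kappa<e^{\mathcal I}$ is refutable.*
2. *No order $\kappa>e^{\mathcal I}$ is refutable. For large $T$, the power of any test of $\mathcal M(\kappa,d_T)$ against $\mathbb P$ exceeds its size by at most $1/T$.*

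The next section considers smaller dimension bounds.

## 5. Minimal dimension of a reduced model

Let the true model be a regular hidden Markov model, so that $C\equiv0$. Assume that its Gaussian emission densities $f_1,\dots,f_k$ are distinct, and let $\kappa<k$.

We need a count of Gaussian components that tolerates sampling error and allows the competitor arbitrary covariances. We adapt the method of shifted partial derivatives from algebraic complexity [21]. A related method is applied to Gaussian mixtures in [22].

### 5.1. A matrix statistic

For each $s$, there is a differential operator $\mathcal D_s$ with polynomial coefficients such that

$$\mathcal D_sf_{s'}=0\quad(s'\ne s),\qquad\mathcal D_sf_s=q_sf_s,$$

where $q_s$ is a nonzero polynomial. Indeed, let $f$ be Gaussian and $q$ a nonzero polynomial. The operator $q\partial-(q'+qf'/f)$ annihilates $qf$. It maps a nonzero polynomial multiple of any other Gaussian density to another nonzero multiple of that density. Composing $k-1$ such operators gives $\mathcal D_s$.

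Let $b$ bound the total degrees of the $\mathcal D_s$ in $(y,\partial)$. Choose an integer $\ell$ such that

$$k\ell>\kappa(\ell+b+1).\tag{11}$$

The geometric law on $\{0,1,\dots\}$ with mean $\ell$ has entropy

$$\log\ell+(\ell+1)\log(1+1/\ell)>\log(e\ell).$$

Conditioning it on $\{0,\dots,a_0\}$, for large $a_0$, lowers its mean and preserves this inequality. Counting typical sequences shows that, for large $n$,

$$\mathcal B_n=\Big\{\alpha\in\{0,\dots,a_0\}^n:\sum_t\alpha_t\le\ell n\Big\}$$

has at least $(e\ell)^n$ elements.

The functions $y^aq_sf_s$, for $0\le a\le a_0$ and $s\in[k]$, are linearly independent, as one sees by comparing their decay at $+\infty$. Choose smooth compactly supported functions $\phi_{a,s}$ dual to them.

For a probability measure $\nu$ on $\mathbb R^n$, define a square matrix indexed by $\mathcal B_n\times[k]^n$:

$$\Psi(\nu)_{(\alpha,s),(\alpha',s')}=\frac{\big\langle y^\alpha\mathcal D_s\nu,\ \phi_{\alpha',s'}\big\rangle}{\Pr(S_{1:n}=s)}.$$

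The operators and test functions here are tensor products over the $n$ coordinates, and derivatives are taken in the sense of distributions. Three properties follow.

- The matrix has $N$ rows, where $(ke\ell)^n\le N\le K^n$.
- Each entry is the integral against $\nu$ of a function bounded by $K^n$.
- $\Psi(\mathbb P_n)=\mathrm{Id}$.

### 5.2. Rank under a competing model

Cut the sample into $\lfloor T/n\rfloor$ windows of length $n$, and let $\hat\nu$ be their empirical measure.

Under a model in $\mathcal M(\kappa,d)$, condition each window on the whole regime path and on all states and observations before the window. Its conditional law has the form $N(\mu_w+H_wx,V_w)$, with $w\in[\kappa]^n$ and $x\in\mathbb R^d$. Let $\bar\nu$ be the average of these conditional laws. Its Fourier transform is

$$\sum_{w\in[\kappa]^n}\chi_w(H_w^\top\xi)\exp\big(i\mu_w^\top\xi-\tfrac12\xi^\top V_w\xi\big),$$

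for some smooth functions $\chi_w$ on $\mathbb R^d$.

Each operator $y^\alpha\mathcal D_s$ has total degree at most $(\ell+b)n$, and the Fourier transform preserves this bound. Applying the operator to one summand gives a linear combination of the functions

$$\xi^\rho\,(\partial^{\rho'}\chi_w)(H_w^\top\xi)\exp\big(i\mu_w^\top\xi-\tfrac12\xi^\top V_w\xi\big),\qquad|\rho|+|\rho'|\le(\ell+b)n.$$

This holds because multiplication by a coordinate, or one differentiation, increases $|\rho|+|\rho'|$ by at most one. Therefore

$$\operatorname{rank}\Psi(\bar\nu)\le\kappa^n\binom{(\ell+b)n+n+d}{n+d}\le\kappa^n\big(e(\ell+b+1)\big)^{n+d}.$$

By (11), this is less than $N$ when $d\le c_1n$, for a small enough $c_1>0$. The matrix $\Psi(\bar\nu)$ is then singular, so it differs from the identity by at least $1/N$ in some entry.

Reject when every entry of $\Psi(\hat\nu)-\mathrm{Id}$ has absolute value less than $1/(2N)$.

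Under a competing model, each entry of $\Psi(\hat\nu)-\Psi(\bar\nu)$ is an average of martingale differences, with second moment at most $K^n/T$. Under the true model, the same bound holds for $\Psi(\hat\nu)-\mathrm{Id}$, by geometric mixing of the regime chain. Chebyshev's inequality and a union bound make both error probabilities at most $4N^4K^n/T$. This tends to zero for $n=\lfloor c_2\log T\rfloor$ with $c_2$ small.

Together with the last part of Theorem 1, this gives the following result.

**Theorem 3.** *Let the true model be a regular Gaussian hidden Markov model with $k$ distinct emission laws. There is $c>0$ such that every order $\kappa<k$ is refutable when $d_T\le c\log T$.*

*If, moreover, the regimes are i.i.d. with rational probabilities and $e^{\mathcal I}<\kappa<k$, then $\kappa$ is not refutable when $d_T\ge K\log T$. The critical dimension is then exactly of order $\log T$.*

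So far the input has been constant. We now let it vary.

## 6. Order selection with a random input

Add $B_1(S_t)u_t$ to (1) and $D_1(S_t)u_t$ to (2). The observed scalar inputs $u_t$ are i.i.d., with a known law whose support is bounded and infinite. They are independent of the regimes, the noises and $X_0$. Constants in this section may also depend on this law.

Define the *instantaneous gain* $\Gamma(s)=C(s)B_1(s)+D_1(s)$. Let $\mathcal F_{t-1}$ be generated by all regimes, all noises, $X_0$ and $u_{1:t-1}$. In every dimension,

$$Y_t=\Gamma(S_t)u_t+V_t,$$

where $V_t$ is $\mathcal F_{t-1}$-measurable. This is a regression with a random coefficient [23], and we apply a moment-matrix test [24].

Since the support is infinite, there are polynomials $\ell_0,\dots,\ell_{2\kappa}$ such that $\mathbb E[\ell_j(u)u^i]=\mathbf 1\{i=j\}$ for $0\le i,j\le2\kappa$. Put

$$\hat m_j=\frac1T\sum_t\ell_j(u_t)Y_t^j.$$

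Reject if $\max_t|Y_t|\le\log T$ and the smallest eigenvalue of $(\hat m_{i+j})_{0\le i,j\le\kappa}$ exceeds $T^{-1/4}$.

Call $t$ *tame* if $|\Gamma(S_t)u+V_t|\le2\log T$ throughout the support of the input. This event belongs to $\mathcal F_{t-1}$.

If $t$ is not tame, the absolute value of this affine function exceeds $\log T$ on one of the two outer quarters of the interval spanned by the support. Then $\Pr(|Y_t|>\log T\mid\mathcal F_{t-1})\ge c_0$, where $c_0>0$ depends only on the input law. The probability that $\max_t|Y_t|\le\log T$ while more than $\log T$ times are not tame is thus at most $(1-c_0)^{\lfloor\log T\rfloor}$.

At a tame time, $\ell_j(u_t)Y_t^j$ is $O(\log^{2\kappa}T)$ and has conditional mean $\Gamma(S_t)^j$. By Chebyshev's inequality, outside an event whose probability tends to zero uniformly over all models, $\max_t|Y_t|\le\log T$ implies

$$\Big|\hat m_j-\frac1T\sum_{t\ \rm tame}\Gamma(S_t)^j\Big|\le T^{-1/3}\qquad(0\le j\le2\kappa).$$

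With at most $\kappa$ regimes, these sums are the moments of a measure with at most $\kappa$ atoms. Their moment matrix is singular. The smallest eigenvalue of the empirical matrix is then at most $(\kappa+1)T^{-1/3}$, so the test does not reject for large $T$.

Under a regular model, $Y_t$ and $V_t$ have uniformly sub-Gaussian tails. With probability tending to one, all times are tame and $\max_t|Y_t|\le\log T$. The empirical matrix converges to the moment matrix of $\Gamma(S_1)$, which is positive definite when there are more than $\kappa$ distinct gains. This proves our last result.

**Theorem 4.** *Under the input assumptions above, for each $\kappa$ there is a test whose size tends to zero uniformly over all SMSSMs with at most $\kappa$ regimes, of all dimensions. Its power tends to one against every regular model with more than $\kappa$ distinct instantaneous gains.*

## 7. Discussion

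For a regular model with constant input and commuting state matrices, the data cannot exclude any order above $e^{\mathcal I}$ once a polylogarithmic state dimension is allowed. When only the intercepts switch, they can exclude every order below $e^{\mathcal I}$, up to dimension $o(\sqrt{T/\log T})$. For these models, what can be certified is set by the information that the regimes convey to the output, and it may be far smaller than their number.

This does not contradict the pointwise consistency of criteria that penalize both order and dimension. Such a criterion may recover the true model because that model has fewer parameters. Theorem 1 shows that its preference over the reduced model comes from the penalty, since no test can separate the two. The same caution applies to regime persistence, because the reduced model has independent regimes.

An input changes the conclusion. A linear state can store and recombine past regimes, but it cannot multiply the current input. In the battery model of [1], the instantaneous gain is essentially the internal resistance, so Theorem 4 suggests using a randomized current to establish that the regimes are real. That model has a unit root: the size guarantee of Theorem 4 covers it, while the power guarantee does not.

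Several questions remain open. We have not determined the threshold when the conditional covariances switch: Theorems 1 and 2 leave the range from $\mathcal I_-$ to $\mathcal I$, or to $\mathcal H$ for noncommuting state matrices. The boundary case $\log\kappa=\mathcal I$ is not treated. The exponent 6 and the constants have not been optimized, and we do not know whether dimension $O(\log T)$ always suffices in Theorem 1.
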